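# The Dimension Cost of Binarizing a Quantized Canonical Polyadic Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Binarized CP decomposition (B-CP) stores a knowledge graph with one sign per parameter. We study its worst-case cost relative to CP models whose three factor matrices take values in other fixed finite codebooks. Suppose that such a model of dimension $R$ scores every fact above every non-fact. We show that B-CP can do the same in dimension $O(R^m\log^3R)$, where $m$ is an integer determined by the rational dependencies among products of quantization levels. When the levels are algebraic, dimension $\Omega(R^{m-\varepsilon})$ is necessary for every $\varepsilon>0$, already on graphs of size polynomial in $R$. The gap can be polynomial even at one bit per parameter. Shifting the two levels in the three matrices by $\sqrt2$, $\sqrt3$ and $\sqrt6$ gives models that B-CP needs dimension $\Omega(R^4/\log^3R)$ to match, and no fixed one-bit codebooks give an exponent above four. For the symmetric uniform $b$-bit quantizer, the worst-case dimension over graphs of unrestricted size is $((2^b-1)^3-o(1))R$.

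## 1. Introduction

A knowledge graph records facts as triples $(e_i,e_j,r_k)$ of a subject, an object and a relation. Embedding methods assign a score to every possible triple and predict the triples that score highly. CANDECOMP/PARAFAC (CP) decomposition is among the simplest and most successful of these methods [2, 3].

Kishimoto, Hayashi, Akai and Shimbo [1] restricted all CP parameters to $\pm\Delta$. The resulting model, B-CP, matched real-valued CP on their benchmarks with two to four times as many dimensions, and hence with much less memory. They also proved that B-CP can reconstruct any graph with $N_e$ entities and $N_r$ relations in dimension $8N_eN_r$.

That guarantee depends only on the size of the graph. A compression guarantee would instead bound the dimension of B-CP in terms of the dimension $R$ of the model it replaces. For unrestricted real parameters, results in communication complexity show that exponential growth can occur (Section 2.3). These results do not settle the comparison with other quantizers, which are the practical alternatives to B-CP.

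In this paper, we determine the exponent of growth for every fixed choice of algebraic quantization levels. The exponent is an arithmetic invariant, which we call the *interaction rank*. It is not determined by the number of bits per parameter. Table 1 summarizes the consequences.

**Table 1.** Worst-case B-CP dimension needed to separate facts from non-facts when a quantized CP model does so in dimension $R$. A single codebook is used for all three matrices unless several are listed.

| Codebooks | Bits | Lower bound | Upper bound |
|---|---|---|---|
| $\{\sqrt2\pm1\}$ | 1 | $\Omega(R^2/\log R)$ | $O(R^2)$ |
| $\{\sqrt2\pm1\},\{\sqrt3\pm1\},\{\sqrt6\pm1\}$ | 1 | $\Omega(R^4/\log^3R)$ | $O(R^4)$ |
| $\{\pm1,\pm3\}$ | 2 | $27R-O(R^{2/3})$ | $27R$ |
| $\{\pm1,\pm2^{1/4}\}$ | 2 | $\Omega(R^4/\log^3R)$ | $O(R^4)$ |
| Square roots of twelve distinct primes, four per matrix | 2 | $\Omega(R^{54-\varepsilon})$ | $O(R^{54}\log^3R)$ |

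The second row shows how far B-CP can be improved at one bit per parameter. Adding three constants to its quantizer reduces the dimension on some graphs to roughly its fourth root. The change never costs more than a factor of four in dimension, and no other fixed two-level codebooks give a better exponent.

These are worst-case statements about representation. They do not concern training, and they are consistent with the benchmark results of [1].

## 2. Related Work

### 2.1. Expressiveness of CP Models

Full expressiveness is known for real-valued CP [2] and for B-CP [1]. Hambardzumyan, Lovett and Shirley [4] showed that a third-order Boolean tensor of real CP rank $R$ is a signed sum of $O(R^2\log^2R)$ Boolean rank-one tensors. This gives a B-CP model of the same order of dimension. Their hypothesis requires the original scores to be exactly zero or one. We require only that a threshold separates the scores.

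### 2.2. Model Compression via Quantization

B-CP builds on BinaryConnect [5] and on quantized word embeddings [6]. The trade-off between precision and model size has been studied empirically for dense retrieval [7] and for language models with uniform and non-uniform levels [8]. Our results are worst-case counterparts of such comparisons for CP.

### 2.3. Threshold Representations

The closest earlier results compare thresholds with large weights to majorities with small weights. Following Goldmann, Håstad and Razborov [9], several works separated sign-rank from discrepancy [10–12]. Sherstov [11] constructed a function $\operatorname{sign}(w_0+\sum_{d\le R}w_dx_dy_d)$ with discrepancy $2^{-\Omega(R)}$. Hatami, Hosseini and Lovett [12] obtained an exponential separation at sign-rank three. The sets of parameter values in these constructions grow with the instance. We fix the levels, and we know of no earlier determination of the exponent or the leading constant in this setting.

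Several of our tools come from this literature. Averaging over inputs with a fixed coordinatewise product is standard for XOR functions, and symmetrization goes back to Minsky and Papert [13]. Our choice of multiplicities in Lemma A.1 follows the use of integer sets with small exponential sums in [11]. Lemma B.1 is the classical determinant bound on threshold weights [14].

## 3. Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$, $\circ$ for the Hadamard product, $\otimes$ for the outer product, and $|\cdot|$ for the Euclidean norm. A *sign tensor* is an outer product of three $\pm1$ vectors. For $p:\{\pm1\}^I\to\mathbb R$, we write $p=\sum_{S\subseteq I}\hat p(S)\chi_S$, where $\chi_S(\omega)=\prod_{s\in S}\omega_s$, and $\|\hat p\|_1=\sum_S|\hat p(S)|$.

For rational subspaces $U,U'\subset\mathbb R$, the product $UU'$ is the rational span of all $uu'$. Dimensions of such spaces are taken over $\mathbb Q$. Implied constants, and the positive constants $c$ and $C$, may depend on the codebooks and on $\varepsilon$, but not on $R$ or the graph.

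Besides standard concentration inequalities and Minkowski's second theorem, we use three published results.

- **Schmidt's theorem** [15]. Let $\alpha_1,\dots,\alpha_m$ be real algebraic numbers that are linearly independent over $\mathbb Q$. For every $\varepsilon>0$, there is $c>0$ such that
$$|\alpha\cdot v|\ge c|v|^{-(m-1)-\varepsilon}\qquad(v\in\mathbb Z^m\setminus\{0\}).\tag{1}$$
- **The linear Kneser theorem** [16]. Let $U,U'\subset\mathbb R$ be nonzero finite-dimensional rational spaces. Then $K=\{x:xUU'\subseteq UU'\}$ is a number field, and $\dim UU'\ge\dim U+\dim U'-\dim K$.
- **Bernstein's derivative inequality** [17]. If $G(t)=\int_{-\omega_0}^{\omega_0}e^{i\xi t}\,d\mu(\xi)$ for a finite complex measure $\mu$, then $\sup_{\mathbb R}|G'|\le\omega_0\sup_{\mathbb R}|G|$.

If the $\alpha_t$ form a basis of a real number field, (1) also holds with $\varepsilon=0$. Indeed, the field norm of $\alpha\cdot v$ is a nonzero rational with bounded denominator, and its other $m-1$ conjugate factors are $O(|v|)$.

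## 4. Quantized CP Decomposition for Knowledge Graphs

### 4.1. Separating a Knowledge Graph

A knowledge graph is a tensor $\mathcal X\in\{0,1\}^{N_e\times N_e\times N_r}$ whose ones are the facts. Let $\mathcal S=(S_A,S_B,S_C)$ be three finite subsets of $\mathbb R$, each with at least two elements. An *$\mathcal S$-CP model* of dimension $R$ has scores
$$\theta_{ijk}=\sum_{d\in[R]}a_{id}b_{jd}c_{kd},\qquad a_{id}\in S_A,\ b_{jd}\in S_B,\ c_{kd}\in S_C.$$
The model *separates* $\mathcal X$ if every fact has a strictly higher score than every non-fact. This is weaker than the exact reconstruction considered in [1]. Separation by B-CP does not depend on $\Delta$, so we take $\Delta=1$.

**Definition 1.** Let $D(\mathcal X)$ be the least dimension of a B-CP model that separates $\mathcal X$. Let $\beta_{\mathcal S}(R)$ be the supremum of $D(\mathcal X)$ over all graphs separated by an $\mathcal S$-CP model of dimension $R$.

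A constant coordinate shifts all scores equally, so models can always be padded to a larger dimension.

### 4.2. Interaction Rank

**Definition 2.** Let $\Gamma$ be the additive group generated by
$$(a-a')(b-b')c,\qquad(a-a')b(c-c'),\qquad a(b-b')(c-c'),\tag{2}$$
where $a,a'\in S_A$, $b,b'\in S_B$ and $c,c'\in S_C$. Let $V$ be its rational span. The *interaction rank* of $\mathcal S$ is $m=\dim V$.

Informally, $m$ counts the rationally independent weights that the score can place on interactions between two or more embeddings.

## 5. Main Results

### 5.1. The Exponent of Binarization

**Theorem 1.** *Suppose that all levels of $\mathcal S$ are algebraic. For every large $R$, there is a graph $\mathcal X$ with $N_e=N_r=R^{O(1)}$ that is separated by an $\mathcal S$-CP model of dimension $R$ and satisfies*
$$D(\mathcal X)=\Omega(R^{m-\varepsilon})$$
*for every fixed $\varepsilon>0$. If $V$ is a number field, then $D(\mathcal X)=\Omega(R^m/\log^{m-1}R)$.*

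*Proof.* See Appendix A. ∎

**Theorem 2.** *For arbitrary real levels, $\beta_{\mathcal S}(R)=O(R^m\log^3R)$. If $V$ contains every product $abc$ with $a\in S_A$, $b\in S_B$ and $c\in S_C$, then $\beta_{\mathcal S}(R)=O(R^m)$.*

*Proof.* See Appendix B. ∎

Thus $\beta_{\mathcal S}(R)=R^{m+o(1)}$ for all algebraic codebooks.

Link prediction is often evaluated one query at a time, without a common threshold. The lower bound has a version for this setting. Let $m'$ be the rational dimension of the span of the generators in (2) that contain $b-b'$.

**Corollary 1.** *For algebraic levels, some graph of size $R^{O(1)}$ is separated by an $\mathcal S$-CP model of dimension $R$ and has the following property. Any B-CP model that scores all true objects strictly above all false objects in each query $(e_i,?,r_k)$ has dimension $\Omega(R^{m'-\varepsilon})$.*

*Proof.* See Appendix A. ∎

### 5.2. Uniform Quantizers

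Rational codebooks have $m=1$, so their cost is $\Theta(R)$. For symmetric uniform quantizers, we also obtain the leading constant.

**Theorem 3.** *Let $Q$ be a fixed positive odd integer, and let all three codebooks be $\{\pm1,\pm3,\dots,\pm Q\}$. Then*
$$Q^3R-O(R^{2/3})\le\beta_{\mathcal S}(R)\le Q^3R.$$

*Proof.* See Appendix C. ∎

The case $Q=2^b-1$ is the $b$-bit quantizer. The graphs used for this lower bound have size exponential in $R$.

### 5.3. The Reverse Conversion

**Proposition 1.** *For every $\mathcal S$, a graph separated by B-CP in dimension $D$ is separated by an $\mathcal S$-CP model of dimension $4D$.*

*Proof.* Choose two levels $\mu\pm\delta$ with $\delta>0$ from each codebook, and encode a sign $x$ by $\mu+\delta x$. Replace a coordinate carrying the signs $(x,y,u)$ by four coordinates carrying
$$(x,y,u),\quad(x,-y,-u),\quad(-x,y,-u),\quad(-x,-y,u).$$
Their total score is $4\mu_A\mu_B\mu_C+4\delta_A\delta_B\delta_C\,xyu$, so the order of the scores is preserved. ∎

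## 6. Examples

### 6.1. One Bit with Offsets

For the codebooks $\{\mu_A\pm1\}$, $\{\mu_B\pm1\}$ and $\{\mu_C\pm1\}$, the space $V$ is spanned by $1,\mu_A,\mu_B,\mu_C$. With offsets $\sqrt2,\sqrt3,\sqrt6$, it is the field $\mathbb Q(\sqrt2,\sqrt3)$ and contains all products of levels. This gives the second row of Table 1. Here $m'=3$, so ranking objects alone already requires dimension $\Omega(R^{3-\varepsilon})$. The first and fourth rows follow in the same way from the fields $\mathbb Q(\sqrt2)$ and $\mathbb Q(2^{1/4})$.

The offset model retains bitwise scoring. Expanding its score gives four sums involving two or three embeddings, each computable by XNOR and a bit count, and three sums involving one embedding. For the offsets above, distinct scores differ by $\Omega(R^{-3})$, by (1) with $\varepsilon=0$. Storing the offsets to $O(\log R)$ bits therefore preserves every strict comparison.

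### 6.2. The Largest Exponent for $q$ Levels

Suppose that each codebook has $q$ levels, and fix base levels $a_0,b_0,c_0$. The group $\Gamma$ is generated by the $(q-1)^3$ products $(a-a_0)(b-b_0)(c-c_0)$ and the $3(q-1)^2$ products in which one difference is replaced by its base level. Hence
$$m\le(q-1)^2(q+2).$$
Equality holds when the $q^3$ products $abc$ are rationally independent, for instance when the levels are square roots of $3q$ distinct primes. By Theorems 1 and 2, the largest exponent is exactly $4$ for one bit and exactly $54$ for two bits.

## 7. Conclusion

For fixed algebraic codebooks, the worst-case dimension cost of passing to B-CP is $R^{m+o(1)}$, where $m$ is the interaction rank. The symmetric levels $\pm\Delta$ can be polynomially less compact than other one-bit levels, and they are never more than four times as compact. For symmetric uniform quantizers, unary expansion is asymptotically optimal.

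We have not closed the logarithmic gaps in Table 1. The superlinear lower bounds also use small score gaps, and it remains to be tested whether offsets help on benchmark graphs.

## Appendix A. Proof of Theorem 1

We construct a graph whose facts form a halfspace in $m$ integer statistics. Averaging a B-CP model gives a slowly varying function of these statistics. Lattice points lie very close to the separating hyperplane on both sides, which forces the dimension to be large.

Choose a basis $\alpha=(\alpha_1,\dots,\alpha_m)$ of $V$ from the generators (2). It satisfies (1), with $\varepsilon=0$ allowed when $V$ is a number field.

**Lemma A.1.** *There is an absolute constant $C_0$ with the following property. Let $W$ be a large integer, and let $n\ge C_0\log W$ be a multiple of four. There are integers $w_1,\dots,w_n\in[W,2W)$, consisting of four copies of one list, such that*
$$\prod_{s\in[n]}\max\{|\sin\xi w_s|,|\cos\xi w_s|\}\le e^{-n/1000}\qquad\left(\frac1{4W}\le|\xi|\le\frac\pi4\right).$$

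*Proof.* For a uniform integer $w\in[W,2W)$,
$$|\mathbb E e^{4i\xi w}|=\frac{|\sin2\xi W|}{W|\sin2\xi|}.$$
For $1/W\le|\xi|\le\pi/4$, this is at most $\pi/4$. In the remaining range it is $(1+o(1))\sin(y)/y\le0.97$, where $y=2|\xi|W\in[1/2,2]$. Thus $\mathbb E\sin^2(2\xi w)\ge0.015$ throughout.

Sample $n/4$ independent values of $w$. By Hoeffding's inequality and a union bound, some sample has average $\sin^2(2\xi w)$ at least $0.01$ at every point of a grid of mesh $1/(2000W)$. The derivative in $\xi$ is at most $4W$ in absolute value, so the average is at least $0.008$ on the whole range. Repeat this sample four times, and use
$$\max\{\sin^2x,\cos^2x\}=\frac{1+|\cos2x|}2\le\exp\left(-\frac{\sin^22x}{4}\right).\qquad∎$$

**Definition A.1.** Set $n=4\lceil C_1\log R\rceil$ and $W=\lfloor R/(4mn)\rfloor$. Here $C_1$ is large enough that Lemma A.1 applies and $e^{-n/1000}\le R^{-2m-1}$. Let both the entities and the relations be labelled bijectively by $\{\pm1\}^{m\times n}$.

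Each generator $\alpha_t$ has differences in two of the three positions subject, object and relation. Given a triple, let $\omega_{ts}$ be the product of the $(t,s)$ entries of the labels in those two positions. Put
$$z_t(\omega)=\sum_{s\in[n]}w_s\omega_{ts}.$$
The graph $\mathcal X^*$ has as its facts the triples with $\alpha\cdot z(\omega)\ge0$.

This graph has $N_e=N_r=2^{mn}=R^{O(1)}$.

**Lemma A.2.** *An $\mathcal S$-CP model of dimension $R$ separates $\mathcal X^*$.*

*Proof.* Suppose that $\alpha_t=(a-a')(b-b')c$; the other types are symmetric. Let $x$ and $y$ be the $(t,s)$ entries of the subject and object labels. Use two coordinates. The subject stores $(a,a')$ if $x=1$ and $(a',a)$ otherwise. The object similarly stores $(b,b')$ or $(b',b)$ according to $y$, and the relation stores $(c,c)$. These coordinates contribute
$$\tfrac12(a+a')(b+b')c+\tfrac12\alpha_txy.$$
Repeat them $w_s$ times for each $(t,s)$. The dimension is at most $4mnW\le R$, and the score is a constant plus $\alpha\cdot z/2$. ∎

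**Lemma A.3.** *If a B-CP model of dimension $D$ separates $\mathcal X^*$, there is $p:\{\pm1\}^{m\times n}\to\mathbb R$ with $\|\hat p\|_1\le2D$ such that $p\ge1$ where $\alpha\cdot z\ge0$ and $p\le-1$ elsewhere.*

*Proof.* Choose the three labels independently and uniformly. Then $\omega$ is uniform. Let $P(\omega)$ be the conditional expectation of the B-CP score.

Consider one summand $\mathbf a\otimes\mathbf b\otimes\mathbf c$, viewing its factors as functions of the labels. Split $S\subseteq[m]\times[n]$ into $S_{AB},S_{AC},S_{BC}$ according to the two positions assigned to each row. The contribution of the summand to $\hat P(S)$ is
$$\hat{\mathbf a}(S_{AB}\cup S_{AC})\,\hat{\mathbf b}(S_{AB}\cup S_{BC})\,\hat{\mathbf c}(S_{AC}\cup S_{BC}).$$
The sum of the absolute values over $S$ is the trace of a product of three matrices. By Parseval's identity, each matrix has Frobenius norm at most one, so this trace is at most one. Hence $\|\hat P\|_1\le D$.

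All scores are congruent to $D$ modulo two. Thus $P(\omega)-P(\omega')\ge2$ whenever $\omega$ represents a fact and $\omega'$ a non-fact. Take $p=P-\tau$ for a suitable $\tau\in[-D,D]$. ∎

Let $H=\alpha^\perp\subset\mathbb R^m$, and let $\Pi$ be the orthogonal projection onto $H$.

**Lemma A.4.** *Assume (1) for some $\varepsilon\ge0$. For large $\rho$, put $\eta=C\rho^{-(m-1)/(1+\varepsilon)}$. For every $x\in H$, there are $z^+,z^-\in4\mathbb Z^m$ with*
$$|\Pi z^\pm-x|\le\rho,\qquad0<\pm\,\alpha\cdot z^\pm\le\eta.$$

*Proof.* For large $r$, put $\delta=c_1r^{-(m-1)-\varepsilon}$ and
$$B=\{v:|\Pi v|\le r,\ |\alpha\cdot v|\le\delta\}.$$
If $c_1$ is small, (1) shows that $B$ contains no nonzero integer point. Its volume is $\Omega(r^{-\varepsilon})$. By Minkowski's second theorem, $Cr^\varepsilon B$ contains $m$ independent integer vectors.

Rounding coordinates with respect to these vectors shows that every translate of $\lambda B$ meets $4\mathbb Z^m$, where $\lambda=C'r^\varepsilon$. Choose $r$ with $\lambda r=\rho$, and use the translates centred at $x\pm2\lambda\delta\alpha/|\alpha|^2$. The resulting points satisfy $\lambda\delta\le\pm\alpha\cdot z^\pm\le3\lambda\delta$, and $\lambda\delta=O(r^{-(m-1)})$. ∎

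For the next lemma, put $\sigma=W\sqrt n$ and $\xi_0=1/(4W)$. Given $p$ from Lemma A.3, define
$$g(z)=\mathbb E\big[p(\omega)\mathbf 1\{z(\omega)=z\}\big]\qquad(z\in4\mathbb Z^m).$$
Then $g(z)\ge0$ when $\alpha\cdot z\ge0$, and $g(z)\le0$ otherwise.

**Lemma A.5.** *We have $g(0)\ge c\sigma^{-m}$. Moreover, there is a real function $G$ on $\mathbb R^m$, given by a Fourier integral over $[-\xi_0,\xi_0]^m$, such that*
$$\sup_{4\mathbb Z^m}|G-g|\le E:=2D\sigma^{-m}R^{-m-1},\qquad\sup_{\mathbb R^m}|\nabla G|\le L:=CD\sigma^{-m}/R.$$

*Proof.* Each $z_t$ is the sum of two independent, identically distributed, symmetric integer variables of variance at most $2\sigma^2$. By Chebyshev's inequality, each of these has half its mass on $O(\sigma)$ integers. Cauchy–Schwarz then gives $\Pr[z_t=0]\ge c/\sigma$. The $z_t$ are independent, so $g(0)\ge c\sigma^{-m}$.

Since $\sum_sw_s$ is divisible by four, $z_t\in4\mathbb Z$ holds exactly when $\prod_{s:\,w_s\text{ odd}}\omega_{ts}=1$. Therefore $f=p\cdot\mathbf 1\{z\in4\mathbb Z^m\}$ has $\|\hat f\|_1\le2D$. Fourier inversion on $4\mathbb Z^m$ gives
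$$g(z)=\left(\frac2\pi\right)^m\sum_S\hat f(S)\int_{[-\pi/4,\pi/4]^m}\Psi_S(\xi)e^{-i\xi\cdot z}\,d\xi,$$
where
$$\Psi_S(\xi)=\mathbb E[\chi_Se^{i\xi\cdot z(\omega)}]=\prod_{(t,s)\in S}i\sin(\xi_tw_s)\prod_{(t,s)\notin S}\cos(\xi_tw_s).$$
Define $G=\sum_S\hat f(S)G_S$ by restricting these integrals to $[-\xi_0,\xi_0]^m$. This function is real because $\Psi_S(-\xi)=\overline{\Psi_S(\xi)}$. Lemma A.1 bounds the error by $2De^{-n/1000}$, which is at most $E$ because $\sigma\le R$.

On the smaller cube, $|\xi_tw_s|\le1/2$. In this range, $e^{-x^2}\le\cos x\le e^{-x^2/2}$ and $|\tan x|\le\min\{1,3|x|/2\}$. Consequently,
$$e^{-4\sigma^2|\xi|^2}\le\Psi_\emptyset(\xi)\le e^{-\sigma^2|\xi|^2/2},\qquad|\Psi_S(\xi)|\le3W|\xi|e^{-\sigma^2|\xi|^2/2}\quad(S\ne\emptyset).$$
Integration gives, for $S\ne\emptyset$,
$$|G_S|\le\frac{C\sigma^{-m}}{\sqrt n},\qquad|\nabla G_S|\le\frac{C\sigma^{-m}}{Wn}.$$
It also gives $|\nabla G_\emptyset|\le C\sigma^{-m-1}$ everywhere and $G_\emptyset(x)\ge c\sigma^{-m}$ for $|x|\le4$.

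It remains to control $\hat f(\emptyset)$. For lattice points with $|z|\le4$, these estimates give
$$g(z)=\hat f(\emptyset)G_\emptyset(z)+O(D\sigma^{-m}/\sqrt n).$$
We have $g(0)\ge0$, while $g\le0$ at one of the points $(\pm4,0,\dots,0)$. Hence $|\hat f(\emptyset)|\le CD/\sqrt n$. Summing the gradient estimates gives $|\nabla G|\le CD\sigma^{-m}/(Wn)$, and $Wn=\Theta(R)$. ∎

**Proof of Theorem 1.** Let a B-CP model of dimension $D$ separate $\mathcal X^*$, and put $M=\sup_H|G|$. Along every line in $H$, the function $G$ has frequencies at most $\sqrt m\,\xi_0$. By Bernstein's inequality, its restriction to $H$ is $\sqrt m\,\xi_0M$-Lipschitz.

Apply Lemma A.4 with $\rho=W/m$, so that $\rho\sqrt m\,\xi_0\le1/2$. For $x\in H$, we have $G(z^-)\le E$, and hence
$$G(x)\le G(\Pi z^-)+\frac M2\le E+\frac{\eta L}{|\alpha|}+\frac M2.$$
The point $z^+$ gives the same bound for $-G(x)$. Taking the supremum yields $M\le2E+2\eta L/|\alpha|$. Since $0\in H$,
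$$c\sigma^{-m}\le g(0)\le M+E\le CD\sigma^{-m}\left(\frac\eta R+R^{-m-1}\right).$$
The first term in parentheses dominates, and $\rho=\Theta(R/\log R)$. Therefore
$$D=\Omega\left(R\left(\frac R{\log R}\right)^{(m-1)/(1+\varepsilon)}\right).$$
Taking $\varepsilon$ arbitrarily small proves the first assertion. Taking $\varepsilon=0$ proves the second. ∎

**Proof of Corollary 1.** Carry out the construction with $m'$ independent generators containing $b-b'$. For fixed subject and relation, the map from objects to arrays $\omega$ is now a bijection. Correct ranking gives a score difference of at least two between any fact $\omega$ and non-fact $\omega'$ in that query. Averaging over queries gives $P(\omega)-P(\omega')\ge2$. This is the only use of separation in Lemma A.3, so the rest of the proof applies unchanged. ∎

## Appendix B. Proof of Theorem 2

For an integer tensor $\Phi$, let $\kappa(\Phi)$ be the least number of rank-one tensors with factors in $\{0,\pm1\}$ that sum to $\Phi$. Each such factor is the average of two sign vectors. Thus $8\Phi$ is a B-CP score tensor of dimension $8\kappa(\Phi)$, and it suffices to find a separating $\Phi$ with small $\kappa(\Phi)$.

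Let $\nu(\Phi)$ be the least value of $\sum_s|\lambda_s|$ over expansions $\Phi=\sum_s\lambda_sT_s$ in sign tensors with real coefficients. By convexity, a rank-one tensor with factor entries in $[-1,1]$ has $\nu\le1$.

**Lemma B.1.** *For $\alpha\in\mathbb R^r$ and $L\ge1$, there is $w\in\mathbb Z^r$ with $\|w\|_\infty\le r!L^{r-1}$ such that $w\cdot v$ and $\alpha\cdot v$ have the same sign, including zero, for all $v\in\mathbb Z^r\cap[-L,L]^r$.*

*Proof.* Impose $w\cdot v\ge1$ when $\alpha\cdot v>0$, and $w\cdot v=0$ when $\alpha\cdot v=0$. A multiple of $\alpha$ is feasible. The constraint vectors span $\mathbb R^r$, so the polyhedron has a vertex. Multiply this vertex by the absolute determinant of a defining system. By Cramer's rule, the resulting entries are, up to sign, integer determinants with one column in $\{0,1\}^r$ and all other entries at most $L$ in absolute value. ∎

**Lemma B.2.** *If $\Phi\in\mathbb Z^{n_1\times n_2\times n_3}$ and $\Lambda=\log(2n_1n_2n_3)$, then*
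$$\kappa(\Phi)=O\big(\nu(\Phi)+n_1n_2\Lambda^3\big).$$

*Proof.* Write $\nu=\nu(\Phi)$. Round the coefficients of an optimal expansion independently and without bias to adjacent integers. The expected sum of their absolute values is $\nu$, and each entry of the error has variance at most $\nu$. By Markov's inequality and Bernstein's concentration inequality, some rounding uses $O(\nu)$ terms and leaves an integer remainder with entries at most $E_0=C(\sqrt{\nu\Lambda}+\Lambda)$ in absolute value.

We remove the remainder in stages. Pad $n_1$ and $n_2$ to powers of two. Suppose that the current remainder is integral and bounded by $E'$. Tile its first two modes by $h_1\times h_2$ blocks, where $h_1,h_2$ are powers of two, and put $h=h_1h_2$.

In each block, expand the remainder as $\sum_{\mathbf u,\mathbf v}\mathbf u\otimes\mathbf v\otimes\mathbf y_{\mathbf u\mathbf v}$. Here $\mathbf u$ and $\mathbf v$ run over the rows of two Hadamard matrices whose columns have random signs. Applying Hoeffding's inequality and a union bound in each of the two modes gives signs for which
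$$\|\mathbf y_{\mathbf u\mathbf v}\|_\infty\le CE'\Lambda/\sqrt h$$
in every block.

Round all entries of these vectors independently and without bias. An integer vector $\mathbf y$ is a sum of $\|\mathbf y\|_\infty$ vectors with entries in $\{0,\pm1\}$. The rounded tensor therefore costs
$$O\big(n_1n_2(1+E'\Lambda/\sqrt h)\big)$$
terms. Each entry of the new integer remainder is a sum of $h$ independent centred errors bounded by one. Some rounding thus leaves all entries $O(\sqrt{h\Lambda})$.

Start with $h=n_1n_2$ and halve $h$ at each stage. The first stage costs $O(n_1n_2+E_0\Lambda\sqrt{n_1n_2})=O(\nu+n_1n_2\Lambda^3)$. Each of the $O(\Lambda)$ later stages costs $O(n_1n_2\Lambda^{3/2})$. At $h=1$, the coefficients are integers and no remainder is left. ∎

Let $\bar U_A$ be the rational span of $S_A$, let $U_A$ be the span of its differences, and put $r_A=\dim U_A$. Define the corresponding objects for $B$ and $C$. Then
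$$V=\bar U_AU_BU_C+U_A\bar U_BU_C+U_AU_B\bar U_C.$$
The upper-bound argument treats the three modes symmetrically, so assume $r_A\le r_B\le r_C$.

**Lemma B.3.** *Either $r_A+r_B\le m$, or $V$ contains every product $abc$ of levels.*

*Proof.* Suppose that $m<r_A+r_B$. Let $K$ be the stabilizer of $U_BU_C$, and put $e=\dim K$. The linear Kneser theorem, applied to $KU_B$ and $KU_C$, gives
$$m\ge\dim U_BU_C\ge\dim KU_B+\dim KU_C-e.\tag{3}$$
In particular, $m<r_B+r_C\le\dim U_BU_C+e$.

Fix a nonzero $a\in\bar U_A$. The $K$-vector space $\bar U_AU_BU_C\subseteq V$ contains $aU_BU_C$. Their dimensions are multiples of $e$ and differ by less than $e$, so they are equal. It follows that $\bar U_A\subseteq aK$ and $r_A\le e$.

Now $m<e+\dim KU_B$, so (3) forces $\dim KU_C=e$. Hence $r_B\le r_C\le e$ and $m<2e$. By (3), also $\dim KU_B=e$. After rescaling the three codebooks, we may assume that $\bar U_A,U_B,U_C\subseteq K$. Then $U_BU_C=K$, so $m\ge e$ and
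$$r_A+r_C\ge r_A+r_B>e.$$

Two subspaces $U,U'\subseteq K$ with $\dim U+\dim U'>e$ satisfy $UU'=K$. Otherwise some nonzero $y\in K$ makes $yU$ orthogonal to $U'$ under the nondegenerate trace form, contradicting the dimensions. Thus $U_AU_B=U_AU_C=K$, and
$$V=K+\bar U_BK+\bar U_CK.$$
This is a $K$-vector space of rational dimension less than $2e$, so it equals $K$. All levels, and hence all their products, lie in $K=V$. ∎

**Proof of Theorem 2.** Suppose first that $V$ contains all products of levels. These products generate a free abelian group of rank $m$. In an integer basis $\alpha$ of this group, the score is $\alpha\cdot Z$, where
$$(Z_t)_{ijk}=\sum_{d\in[R]}\gamma_t(a_{id},b_{jd},c_{kd})\tag{4}$$
for fixed integer-valued functions $\gamma_t$. Expanding in the indicators of the levels gives $\kappa(Z_t)=O(R)$. Apply Lemma B.1 to differences of values of $Z$. It gives weights $w$ of size $O(R^{m-1})$ such that $w\cdot Z$ orders the triples as the score does. Since $\kappa(w\cdot Z)=O(R^m)$, this case is complete.

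Otherwise, Lemma B.3 gives $r_A+r_B\le m$. Fix base levels $a_0,b_0,c_0$. Expanding around them gives
$$abc-a_0b_0c_0-(a-a_0)b_0c_0-a_0(b-b_0)c_0-a_0b_0(c-c_0)\in\Gamma.$$
Up to a constant, the score is therefore $\alpha\cdot Z+\ell$. Here $\alpha$ is an integer basis of $\Gamma$, the tensors $Z_t$ have the form (4), and
$$\ell=\ell_A(i)+\ell_B(j)+\ell_C(k),\qquad\ell_A(i)=b_0c_0\sum_d(a_{id}-a_0),$$
with $\ell_B$ and $\ell_C$ defined similarly. The facts are the triples with $\alpha\cdot Z+\ell\ge\tau$ for some $\tau$.

Choose $w$ as before. Let $\varphi(\ell)$ be the least value of $w\cdot z$ among the attained vectors $z$ with $\alpha\cdot z+\ell\ge\tau$. If there is no such vector, set $\varphi(\ell)=1+\max_zw\cdot z$. The function $\varphi$ is non-increasing, integer-valued and $O(R^m)$ in absolute value. The facts are exactly the triples with
$$w\cdot Z-\varphi(\ell)\ge0.$$
It remains to bound $\kappa(\varphi(\ell))$.

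The sum $\sum_d(a_{id}-a_0)$ has integer coordinates $O(R)$ in a fixed free group of rank $r_A$, and the same holds in the other modes. After merging equal slices, $\varphi(\ell)$ is thus a tensor with $n_1n_2=O(R^{r_A+r_B})=O(R^m)$ and $n_3=R^{O(1)}$.

Apply Lemma B.1 to the concatenation of these coordinates. It gives an integer-valued sum $\ell'=\ell'_A+\ell'_B+\ell'_C$ that has the same order as $\ell$ and is bounded by an integer $J=R^{O(1)}$. By monotonicity, $\varphi(\ell)$ is a constant of size $O(R^m)$ plus $O(R^m)$ indicators $\mathbf 1\{\ell'\le s\}$.

The indicator of an interval in $\mathbb Z/(2J+1)\mathbb Z$ has Fourier coefficients of total absolute value $O(\log R)$. A character evaluated at $\ell'$ is an outer product of three vectors with entries of modulus one. Its real part, after multiplication by any phase, has $\nu\le4$. Hence $\nu(\varphi(\ell))=O(R^m\log R)$. Lemma B.2 now gives $\kappa(\varphi(\ell))=O(R^m\log^3R)$. ∎

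## Appendix C. Proof of Theorem 3

**Lemma C.1.** *If B-CP separates a graph in dimension $D$, it does so in dimension $D+1$ with a score gap of at least four.*

*Proof.* Let $F$ be the score tensor and $T$ the entrywise product of its $D$ summands. Then $T$ is a sign tensor. Counting negative summands gives
$$F-T\equiv D-1,\qquad F+T\equiv D+1\pmod4.$$
Let $s$ be the least score of a fact; the claim is vacuous if there are no facts. Since $s\equiv D\pmod2$, one choice of $F'=F\pm T$ is everywhere congruent to $s+1$ modulo four. On facts, $F'\ge s-1$, and hence $F'\ge s+1$. On non-facts, $F'\le s-1$, and hence $F'\le s-3$. ∎

For $n$ and $z$ divisible by four, let $K_j^n(z)$ be the mean of a product of $j$ distinct coordinates of a uniform vector in $\{\pm1\}^n$ with sum $z$. These are the normalized Krawtchouk polynomials.

**Lemma C.2.** *We have $K_{n-j}^n(z)=K_j^n(z)$ and*
$$K_0^n=1,\qquad K_1^n(z)=\frac zn,\qquad K_2^n(z)=\frac{z^2-n}{n(n-1)}.$$
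*For fixed $z$, we have $K_j^n(z)=O(n^{-2})$ uniformly over $3\le j\le n/2$.*

*Proof.* The number of negative coordinates is even, which gives the symmetry. Multiplying a product of $j$ coordinates by the sum of all coordinates gives
$$zK_j^n=(n-j)K_{j+1}^n+jK_{j-1}^n.$$
This yields the displayed formulas and $K_3^n,K_4^n=O(n^{-2})$. For $j<n/2$, it also gives
$$|K_{j+1}^n|\le(1+2|z|/n)\max\{|K_j^n|,|K_{j-1}^n|\}.$$
Iterating from $j=4$ loses at most a factor $e^{|z|}$. ∎

**Proof of Theorem 3.** Each level is a sum of $Q$ signs. Expanding every product gives a B-CP model of dimension $Q^3R$ with the same scores.

For the lower bound, put $L=Q^3$ and $n_2=4\lceil R^{2/3}\rceil$. Let $n_1$ be the largest multiple of four not exceeding $R-n_2$. Label the entities and the relations by $\{\pm1\}^{n_1+n_2}$. Obtain their embeddings by multiplying the first $n_1$ entries by $Q$.

For a triple with labels $\mathbf x,\mathbf y,\mathbf u$, let $z_1,z_2$ be the two block sums of $\omega=\mathbf x\circ\mathbf y\circ\mathbf u$. Its score is $Lz_1+z_2$. Declare the triple a fact when this score is nonnegative.

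Suppose that B-CP separates this graph in dimension $D$, and apply Lemma C.1. Averaged over triples with a given $\omega$, a summand $\mathbf a\otimes\mathbf b\otimes\mathbf c$ has Fourier coefficients $\hat{\mathbf a}(S)\hat{\mathbf b}(S)\hat{\mathbf c}(S)$. Their absolute values sum to at most one, by Cauchy–Schwarz and Parseval. For $z_1,z_2$ divisible by four, the average score given $(z_1,z_2)$ is therefore
$$P(z_1,z_2)=\sum_{j\le n_1/2}\ \sum_{l\le n_2/2}c_{jl}K_j^{n_1}(z_1)K_l^{n_2}(z_2),\qquad\sum_{j,l}|c_{jl}|\le D+1.$$
The points $(4,-4L)$ and $(0,0)$ represent facts, whereas $(0,-4)$ does not. Consequently,
$$P(4,-4L)+(L-1)P(0,0)-LP(0,-4)\ge4L.\tag{5}$$

For a single product $K_j^{n_1}K_l^{n_2}$, the left side of (5) equals
$$\big[K_j^{n_1}(4)-K_j^{n_1}(0)\big]K_l^{n_2}(-4L)+K_j^{n_1}(0)\big[K_l^{n_2}(-4L)+(L-1)K_l^{n_2}(0)-LK_l^{n_2}(-4)\big].$$
By Lemma C.2, the first bracket has absolute value at most $4/n_1$ for large $R$. The second bracket vanishes on affine functions, so it is $O(n_2^{-2})$ for every $l$. The factors outside the brackets have absolute value at most one. Thus
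$$4L\le(D+1)\left(\frac4{n_1}+O(R^{-4/3})\right).$$
Since $n_1=R-O(R^{2/3})$, we obtain $D\ge Q^3R-O(R^{2/3})$. ∎
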